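# A Simple Proof of the Generalization Guarantee for Kernel Ridge Regression on Noisily Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks trained with a suitable regularizer behave like kernel ridge regression. Hu, Li and Yu (2020) showed that this predictor generalizes on the clean data distribution even when its training labels are noisy. This paper gives a shorter proof of their main theorem. One identity, involving a reflection, bounds both the training error and the norm of the predictor, and one Gaussian average then bounds the only noise term. The resulting guarantee keeps the leading constant $\lambda/2$, has explicit constants, and removes a logarithm of the sample size.

## 1 Introduction

An over-parameterized network can memorize wrong labels, so learning from noisy data calls for regularization. Hu, Li and Yu (2020) studied two regularizers which, for wide networks, both reduce to ridge regression with the neural tangent kernel (NTK) of Jacot et al. (2018). Their main result, Theorem 5.1 of their paper, bounds the risk of the ridge predictor on clean data by a complexity measure of the *clean* labels, which the learner never sees.

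Their proof treats the training error and the norm of the predictor as separate problems. Each needs its own matrix inequalities and its own application of a tail bound for subgaussian quadratic forms. This paper replaces both arguments with two observations:

1. **One identity bounds both quantities.** Ridge regression is an orthogonal projection $\Pi$ in a larger space. The training residual and the recentered predictor are the two components of a single vector in that space. Without noise, the length of this vector is known exactly, because $I-2\Pi$ is a reflection.
2. **The noise enters only once.** It moves that vector by a distance $\sqrt{\varepsilon^\top A\varepsilon}$, where $A$ is the ridge smoothing matrix. A single exponential moment controls this distance.

The passage from the sample to the population uses the same textbook Rademacher bound as the original proof. We prove that bound too, so the only concentration theorem we quote is McDiarmid's inequality.

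## 2 Related Work

The closest work is Hu et al. (2020, Appendix C.1), and we know of no other proof of their theorem. We keep their plan of combining a training error bound, a norm bound and uniform convergence, which Arora et al. (2019) had used for clean labels. Table 1 shows what changes.

| Step | Hu et al. (2020) | This paper |
|---|---|---|
| Training error and norm | Two lemmas, each with its own matrix inequalities | One identity |
| Noise | The theorem of Hsu et al. (2012), used twice, with estimates of $\operatorname{tr}[A^2]$, $\operatorname{tr}[A^4]$ and $\lVert A^2\rVert$ | One exponential moment, computed directly from $\operatorname{tr}[A]$ |
| Data-dependent radius | An a priori range, an $\epsilon$-net and a union bound | A union bound over the integers |
| Fixed radius | Rademacher bound | The same |

*Table 1: Ingredients of the two proofs.*

Short arguments exist for neighboring statements. Mourtada and Rosasco (2022) analyzed ridge regression by exchangeability, but they assume a well-specified model and bounded features, and their bound is in expectation. Cao and Gu (2019) obtained a similar complexity measure by online-to-batch conversion, for a random iterate of stochastic gradient descent. Neither result gives the theorem considered here.

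Our tools are classical, and our contribution is the way they are combined. Ridge regression as least squares on augmented data appears in Marquardt (1970). Passing from a projection to its reflection is a standard device in convex analysis (Bauschke and Combettes, 2017). Linearizing a quadratic form with a Gaussian vector is the opening step of Hsu et al. (2012), and we need none of their subsequent optimization. Abbasi-Yadkori et al. (2011) and Chowdhury and Gopalan (2017) bounded the same quadratic form by a log-determinant, which here would lose a logarithmic factor for small $\lambda$. The weighted union bound comes from structural risk minimization (Shawe-Taylor et al., 1998).

## 3 Preliminaries

**Notation.** Write the kernel as $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a fixed measurable map from $\mathbb R^d$ to a separable Hilbert space $\mathcal H$. For an NTK, we condition on the initialization. The symbol $\|\cdot\|$ is the Euclidean or Hilbert norm, and $\top$ marks an adjoint.

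### 3.1 Setting: Ridge Regression with Additive Label Noise

Let $\mathcal D$ be a distribution on $\mathbb R^d\times[-1,1]$. The triples $(x_i,y_i,\varepsilon_i)$, $1\le i\le n$, are i.i.d. with $(x_i,y_i)\sim\mathcal D$. The noise may depend on $(x_i,y_i)$, and is centered and subgaussian with parameter $\sigma>0$:
$$\mathbb E[e^{s\varepsilon_i}\mid x_i,y_i]\le e^{\sigma^2s^2/2}\qquad\text{for all }s\in\mathbb R.$$
Put $\mathbf y=(y_i)_{i=1}^n$ and $\varepsilon=(\varepsilon_i)_{i=1}^n$. The learner sees the inputs and the noisy labels $\tilde{\mathbf y}=\mathbf y+\varepsilon$.

Define $Z:\mathbb R^n\to\mathcal H$ by $Z\alpha=\sum_i\alpha_i\phi(x_i)$, so that $Z^\top w$ lists the predictions $\langle w,\phi(x_i)\rangle$. The kernel matrix $K=Z^\top Z$ is taken to be invertible, as in Hu et al. For $\lambda>0$, set
$$w^*=Z(K+\lambda^2I)^{-1}\tilde{\mathbf y},\qquad A=K(K+\lambda^2I)^{-1},\qquad \kappa=\sqrt{\operatorname{tr}[K]/n}.$$
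The ridge predictor is $f^*(x)=\langle w^*,\phi(x)\rangle$. Each eigenvalue $\mu$ of $K$ gives an eigenvalue $\mu/(\mu+\lambda^2)\in[0,1]$ of $A$, so
$$\operatorname{tr}[A]/n\le\min\{1,\kappa^2/\lambda^2\}.\tag{1}$$

Fix a loss $\ell:\mathbb R\times\mathbb R\to[0,1]$ that is $1$-Lipschitz in its first argument and has $\ell(y,y)=0$. The population and empirical risks, both on clean labels, are
$$L(w)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(\langle w,\phi(x)\rangle,y),\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(\langle w,\phi(x_i)\rangle,y_i).$$

The theorem of Hu et al. states that if $\operatorname{tr}[K]=O(n)$, then with probability at least $1-\delta$,
$$L(w^*)\le\frac{\lambda+O(1)}2\sqrt{\frac{\mathbf y^\top K^{-1}\mathbf y}{n}}+O\left(\frac\sigma\lambda+\Big(\sigma+\frac\sigma\lambda\Big)\sqrt{\frac{\log(1/\delta)}n}+\sqrt{\frac{\log\frac n{\delta\lambda}}n}\right).\tag{2}$$
The ratio $n/\lambda$ in the last logarithm stands for the size of their net, and we read it as $\max\{n/\lambda,2\}$. This changes nothing for $\lambda\le n/2$. For larger $\lambda$, some such convention is necessary (Remark 5.2).

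### 3.2 Recap of the Rademacher Bound

We use the standard uniform convergence bound for a ball of fixed radius (Bartlett and Mendelson, 2002; Mohri et al., 2012). Appendix A contains its proof.

**Lemma 3.1.** *Fix $R,t>0$. With probability at least $1-e^{-t}$, every $w$ with $\|w\|\le R$ satisfies*
$$\sqrt n\,\big(L(w)-\hat L(w)\big)\le2\kappa R+3\sqrt{t/2}.$$

## 4 Reflection Identity

This section is deterministic. Give $\mathbb R^n\times\mathcal H$ the norm $\|(v,w)\|^2=\|v\|^2+\|w\|^2$, and let $\Pi$ be the orthogonal projection onto the closed subspace
$$V=\{(Z^\top w,\lambda w):w\in\mathcal H\}.$$
The ridge objective $\|Z^\top w-\tilde{\mathbf y}\|^2+\lambda^2\|w\|^2$ is the squared distance from $(\tilde{\mathbf y},0)$ to a point of $V$. Minimizing it amounts to applying $\Pi$.

**Theorem 4.1.** *If $Z^\top u=\mathbf y$, then*
$$\Big(Z^\top w^*-\mathbf y,\ \lambda\big(w^*-\tfrac12u\big)\Big)=\tfrac12(I-2\Pi)(0,\lambda u)+\Pi(\varepsilon,0).\tag{3}$$
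*Consequently, with $\nu=\sqrt{\varepsilon^\top A\varepsilon}$,*
$$\|Z^\top w^*-\mathbf y\|\le\frac\lambda2\|u\|+\nu\qquad\text{and}\qquad\|w^*\|\le\|u\|+\frac\nu\lambda.\tag{4}$$

The two terms on the right of (3) have lengths exactly $\frac\lambda2\|u\|$ and $\nu$. This is where the constant $\lambda/2$ in (2) comes from. See Appendix B for the proof.

## 5 Generalization Guarantee with Explicit Constants

Theorem 4.1 and Lemma 3.1 lead to the following form of (2), proved in Appendix C.

**Theorem 5.1 (Additive label noise).** *In the setting of Section 3.1, let $\lambda>0$, $\delta\in(0,1)$ and $c=2\kappa+3$. With probability at least $1-\delta$,*
$$L(w^*)\le\Big(\frac\lambda2+c\Big)\sqrt{\frac{\mathbf y^\top K^{-1}\mathbf y}n}+\sigma\Big(1+\frac c\lambda\Big)\sqrt{\frac{2\operatorname{tr}[A]+8\log(1/\delta)}n}+\frac{c+3\sqrt{\log(2/\delta)}}{\sqrt n}.\tag{5}$$
*Whenever $\operatorname{tr}[K]=O(n)$, inequality (5) implies (2).*

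**Remark 5.1.** The quantities $\kappa$, $\operatorname{tr}[A]$ and $\mathbf y^\top K^{-1}\mathbf y$ are those of the realized sample. The kernel need not be bounded, and the clean labels need not come from a fixed element of $\mathcal H$. Compared with (2), the term $\log(n/\lambda)$ is gone, and the noise is charged through the effective dimension $\operatorname{tr}[A]$ rather than its worst case (1).

**Remark 5.2.** Without a convention for large $\lambda$, (2) is false. Take the Gaussian kernel, $x$ uniform on $[0,1]$, an independent fair label $y\in\{0,1\}$, and $\ell(a,y)=\min\{1,|a-y|\}$. Let the noise be zero, so that $\sigma=1/n$ is admissible. Choose $\delta=2^{-n-1}$ and $\lambda=n/(e\delta)$. With probability $2^{-n}>\delta$, all labels vanish. Then $w^*=0$ and $L(w^*)=1/2$, while the literal right side of (2) is $O(n^{-1/2})$. Inequality (5) holds as written for every $\lambda>0$.

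## 6 Conclusion

The guarantee of Hu, Li and Yu follows from one reflection identity, one Gaussian average and the standard Rademacher bound. Treating the residual and the predictor as a single vector removes the separate analyses of training error and norm, and gives a slightly stronger statement.

## A Missing Proof in Section 3

This is textbook material that Hu et al. quote, included here for completeness. The contraction step (Ledoux and Talagrand, 1991) follows Meir and Zhang (2003).

We use the inequality of McDiarmid (1989): if a function $F$ of $n$ independent variables changes by at most $b$ when any one variable is replaced, then $\Pr[F>\mathbb EF+b\sqrt{nt/2}]\le e^{-t}$ for all $t>0$.

*Proof of Lemma 3.1.* All suprema are over the ball of radius $R$. They are measurable by continuity and separability. Let $h_i(w)=\ell(\langle w,\phi(x_i)\rangle,y_i)$, let $s_1,\dots,s_n$ be independent uniform signs, and put
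$$G=\sup_w\sum_i\big(L(w)-h_i(w)\big),\qquad M=\mathbb E_s\sup_w\sum_is_ih_i(w).$$
If the $h_i'$ come from an independent copy of the sample, then Jensen's inequality and symmetry give
$$\mathbb EG\le\mathbb E\sup_w\sum_i(h_i'-h_i)(w)=\mathbb E\sup_w\sum_is_i(h_i'-h_i)(w)\le2\,\mathbb EM.$$
Replacing one example changes $G-2M$ by at most $3$. Hence $G\le2M+3\sqrt{nt/2}$ with probability at least $1-e^{-t}$.

It remains to bound $M$. For any bounded function $F$ on the ball,
$$\begin{aligned}\mathbb E_{s_i}\sup_w\,[F(w)+s_ih_i(w)]&=\tfrac12\sup_{w,w'}\,[F(w)+F(w')+h_i(w)-h_i(w')]\\&\le\tfrac12\sup_{w,w'}\,[F(w)+F(w')+|\langle w-w',\phi(x_i)\rangle|]\\&=\mathbb E_{s_i}\sup_w\,[F(w)+s_i\langle w,\phi(x_i)\rangle].\end{aligned}$$
The last step drops the absolute value by the symmetry between $w$ and $w'$. Applying this for $i=1,\dots,n$ in turn, with the other signs fixed, yields
$$M\le R\,\mathbb E_s\Big\|\sum_is_i\phi(x_i)\Big\|\le R\sqrt{\operatorname{tr}[K]}=R\kappa\sqrt n.$$
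Dividing the bound on $G$ by $\sqrt n$ proves the lemma. ∎

## B Missing Proof in Section 4

*Proof of Theorem 4.1.* For $v\in\mathbb R^n$, let $\alpha=(K+\lambda^2I)^{-1}v$. Then
$$(v,0)=(K\alpha,\lambda Z\alpha)+(\lambda^2\alpha,-\lambda Z\alpha).$$
The first summand lies in $V$, and the second is orthogonal to every $(Z^\top w,\lambda w)$. So $\Pi(v,0)=(K\alpha,\lambda Z\alpha)$. Taking $v=\tilde{\mathbf y}$ and $v=\varepsilon$ gives
$$\Pi(\tilde{\mathbf y},0)=(Z^\top w^*,\lambda w^*),\qquad\|\Pi(\varepsilon,0)\|^2=\langle(\varepsilon,0),\Pi(\varepsilon,0)\rangle=\nu^2.$$

Now apply $\Pi$ to $(\tilde{\mathbf y},0)=(\mathbf y,\lambda u)-(0,\lambda u)+(\varepsilon,0)$. Since $(\mathbf y,\lambda u)\in V$,
$$(Z^\top w^*,\lambda w^*)=(\mathbf y,\lambda u)-\Pi(0,\lambda u)+\Pi(\varepsilon,0).$$
Subtracting $(\mathbf y,\lambda u/2)$ gives (3).

The reflection $I-2\Pi$ preserves length, so each component on the left of (3) has norm at most $\frac\lambda2\|u\|+\nu$. Together with $\|w^*\|\le\|w^*-u/2\|+\|u\|/2$, this gives (4). ∎

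## C Missing Proofs in Section 5

One lemma on the noise precedes the proof of the theorem.

**Lemma C.1.** *Condition on the clean sample $(x_i,y_i)_{i=1}^n$. For any $t>0$, with probability at least $1-e^{-t}$,*
$$\nu^2\le\sigma^2(2\operatorname{tr}[A]+4t).$$

*Proof.* Under this conditioning, $A$ is fixed and the $\varepsilon_i$ are independent, so $\mathbb Ee^{\langle\varepsilon,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. An independent $g\sim N(0,I_n)$ satisfies $\mathbb Ee^{\langle g,v\rangle}=e^{\|v\|^2/2}$. Writing $a_i\in[0,1]$ for the eigenvalues of $A$, we obtain
$$\mathbb E\,e^{\nu^2/(4\sigma^2)}=\mathbb E\,e^{\langle g,A^{1/2}\varepsilon\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{g^\top Ag/4}=\prod_i(1-a_i/2)^{-1/2}\le e^{\operatorname{tr}[A]/2}.$$
The last step uses $1-a/2\ge e^{-a}$ on $[0,1]$. Markov's inequality gives the claim. ∎

*Proof of Theorem 5.1.* Let $\tau=\log(2/\delta)$. Apply Lemma 3.1 with $R=j$ and $t=\tau+j$ for every integer $j\ge1$. These events depend only on the clean sample, and their failure probabilities sum to less than $\delta/2$. Then apply Lemma C.1, conditionally on the clean sample, with $t=2\log(1/\delta)$. All the conclusions hold together with probability at least $(1-\delta/2)(1-\delta^2)\ge1-\delta$.

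On this event, take $j=\lfloor\|w^*\|\rfloor+1$. The assumptions on $\ell$ give $\ell(a,y)\le|a-y|$, so $\sqrt n\,\hat L(w^*)\le\|Z^\top w^*-\mathbf y\|$ by Cauchy–Schwarz. Also $2\kappa j+3\sqrt{(\tau+j)/2}\le cj+3\sqrt\tau$. Using (4) with $u=ZK^{-1}\mathbf y$, we get
$$\begin{aligned}\sqrt n\,L(w^*)&\le\|Z^\top w^*-\mathbf y\|+c\,(\|w^*\|+1)+3\sqrt\tau\\&\le\Big(\frac\lambda2+c\Big)\|u\|+\Big(1+\frac c\lambda\Big)\nu+c+3\sqrt\tau.\end{aligned}$$
Since $\|u\|^2=\mathbf y^\top K^{-1}\mathbf y$ and $\nu^2\le\sigma^2(2\operatorname{tr}[A]+8\log(1/\delta))$, this proves (5).

Finally, suppose $\operatorname{tr}[K]=O(n)$, so that $\kappa$ and $c$ are $O(1)$. By (1),
$$\Big(1+\frac c\lambda\Big)\sqrt{\frac{\operatorname{tr}[A]}n}\le\frac\kappa\lambda+\frac c\lambda.$$
The middle term of (5) is therefore $O\big(\sigma/\lambda+(\sigma+\sigma/\lambda)\sqrt{\log(1/\delta)/n}\big)$, and the last term is $O\big(\sqrt{\log(2/\delta)/n}\big)$. This yields (2). ∎
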